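# The limits of two-sample testing based on the overlap coefficient: optimal Bahadur slopes for equal sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the OVL-$q$ tests of Komaba, Johno and Nakamoto can be improved in Bahadur's sense, for two samples of equal size from fixed continuous distributions with overlap coefficient $1-\delta<1$. We compute the largest slope attainable from all the OVL-$q$ statistics together, and construct one test that attains it at every such alternative. This slope is below the information bound unless the absolute log-likelihood ratio is constant. Relative to the supremum of the slopes for fixed $q$, taking the smallest OVL-$q$ p-value gains at most a factor of $3$, and the optimal combination gains at most a factor of $\log(1/\delta)+5$. Both factors are asymptotically sharp as $\delta\to0$.

## 1 Introduction

Komaba, Johno and Nakamoto [6] turned an estimator of the overlap coefficient (OVL) with $q$ cut points into a two-sample test, the OVL-$q$. The OVL-1 is the Smirnov test. For equal sample sizes the OVL-2 is the Kuiper test, by [6, Theorem 7.5]. They observed that the OVL-2 can outperform several standard tests, and proposed a further study of the power of the OVL-$q$. A one-sample version appears in [7].

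Abrahamson [1] found the exact Bahadur slopes of the Smirnov and Kuiper tests. Hájek [4] showed that rank statistics attain the information bound on the slope for a general class of alternatives; see [13] for recent optimal constructions. These results do not say what can be gained by letting $q$ grow with the sample size, or by combining different $q$.

Our objective is to answer these questions for equal sample sizes. We prove a lower bound on every valid p-value computed from the OVL-$q$ statistics, and construct a p-value that matches it on the exponential scale. We then find the sharp factor that can be gained by tuning $q$ alone. For continuous densities that meet at a positive height, a suitable $q$ proportional to the sample size is strictly better than every fixed $q$, even if the densities cross only once.

The proofs use the method of types [5], with types defined by rainflow cycle counting [14]. Their enumeration is a version of the Bethe (fermionic) formula. That formula, its entropy and the associated polynomial identities are known from the box-ball system [3, 9]. Laws of large numbers and large deviations for that system with i.i.d. letters are proved in [8, 10]. Our penalized statistics are a discrete form of the truncated variation [11]. We prove the versions of these tools that we need. To our knowledge, Theorems 2.4, 2.5, 3.2 and 4.1 are new.

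Section 2 gives the optimal combination, and Section 3 treats the choice of a single $q$. An extremal example is given in Section 4 and the conclusion in Section 5. Sections 6–8 contain the remaining proofs.

**Notation.** We write $\mathbb N=\{0,1,\ldots\}$, $\mathbb N_+=\{1,2,\ldots\}$ and $x_+=\max\{x,0\}$. With $0\log0=0$, put
$$\Phi(t)=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t)\qquad(0\le t\le1),$$
$$h(x,y)=(x+y)\log(x+y)-x\log x-y\log y\qquad(x,y\ge0).$$
Then $t^2/2\le\Phi(t)\le t^2\log2$, and $h$ is continuous, concave and homogeneous of degree one. For $0<z<1$, put
$$d(x,y;z)=-x\log(1-z)-y\log z-h(x,y).$$
By Gibbs' inequality $d\ge0$, with equality if and only if $y=z(x+y)$.

## 2 Analytical framework

### 2.1 The OVL-$q$ and its exponent

**Definition 2.1.** Let $X_1,X_2,\ldots$ and $Y_1,Y_2,\ldots$ be mutually independent real random variables with atomless laws $\mu_0$ and $\mu_1$, respectively. We observe the first $n$ of each and put $L=2n$. Except when referring to $H_0:\mu_0=\mu_1$, we assume $\mu_0\ne\mu_1$. Define
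$$\mu=\frac{\mu_0+\mu_1}2,\qquad \eta=\Bigl|\frac{\mathrm d\mu_0}{\mathrm d\mu}-1\Bigr|,\qquad \delta=\int\eta\,\mathrm d\mu,\qquad K=\int\Phi(\eta)\,\mathrm d\mu .$$
If there are densities $f_0$ and $f_1$, then $\eta=|f_0-f_1|/(f_0+f_1)$. The OVL is $1-\delta$, and $K$ is the Jensen–Shannon divergence.

For $q\in\mathbb N$, let $\rho_q$ be the infimum of $\sum_E\min\{\mu_0(E),\mu_1(E)\}$ over partitions of $\mathbb R$ into at most $q+1$ intervals $E$. The OVL-$q$ statistic $\rho_{q,n,n}$ is the same quantity for the empirical laws. Its p-value $P_{q,n}$ is the null probability of a value at most the observed one.

**Definition 2.2.** An *OVL p-value* is a function $P_n\in[0,1]$ of the sequence $(\rho_{q,n,n})_{q\in\mathbb N_+}$ such that $\Pr(P_n\le\alpha)\le\alpha$ under $H_0$ for every $\alpha\in[0,1]$. For any sequence of positive random variables $P_n$, put
$$\underline e(P_n)=\liminf_{n\to\infty}\frac{-\log P_n}{L},\qquad \overline e(P_n)=\limsup_{n\to\infty}\frac{-\log P_n}{L}.$$
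If these agree, their value is the *exponent* $e(P_n)$. All statements about exponents are meant almost surely.

Twice the exponent is the exact Bahadur slope with respect to $L$. The classical information bound [2] says that no valid p-value has exponent greater than $K$.

### 2.2 The optimal exponent

**Definition 2.3.** Let $\mathcal W$ be the set of nonnegative, nonincreasing, convex sequences $w=(w_k)_{k\in\mathbb N}$ with $w_0=1$. For $w\in\mathcal W$, define
$$u_k(w)=\frac{w_{k-1}-2w_k+w_{k+1}}2\quad(k\ge1),\qquad I(w)=\log2-\sum_{k=1}^\infty h\bigl(w_k,u_k(w)\bigr).$$
Put
$$\varphi_k(t)=t\coth\bigl((k+1)\operatorname{artanh}t\bigr)\qquad(0<t<1),$$
with the limiting values $\varphi_k(0)=1/(k+1)$ and $\varphi_k(1)=1$. Finally, define
$$v_k=\int\varphi_k(\eta)\,\mathrm d\mu,\qquad J=I(v),$$
$$\widehat v_k=\max_{q\in\mathbb N}\Bigl\{1-\rho_{q,n,n}-\frac{kq}L\Bigr\},\qquad T_n=I(\widehat v).$$
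Here $\widehat v\in\mathcal W$ by its definition, and $v\in\mathcal W$ by Lemma 7.1. Let $P_n^*$ be the null probability of a value of $T_n$ at least the observed one. This is an OVL p-value with no tuning parameter.

**Theorem 2.4.** *In the setting of Definition 2.1, every sequence of OVL p-values satisfies $\overline e(P_n)\le J$, and $e(P_n^*)=J$.*

See Section 6 for the proof.

**Theorem 2.5.** *In the same setting, $\Phi(\delta)=J=K$ if $\eta$ is $\mu$-almost everywhere constant. Otherwise*
$$\Phi(\delta)<J<K.$$
*In either case,*
$$J\le\frac{\delta^2}2\Bigl(\log\frac1\delta+5\Bigr).\tag{1}$$

See Section 7 for the proof. Note that $\eta$ is constant exactly when $|\log(\mathrm d\mu_0/\mathrm d\mu_1)|$ is constant, possibly infinite.

## 3 Choosing a single $q$

The following baseline extends the cases $q=1,2$ of [1] by a standard argument.

**Proposition 3.1.** *For fixed $q\in\mathbb N_+$, we have $e(P_{q,n})=\Phi(1-\rho_q)$, and the supremum of these exponents is $\Phi(\delta)$. If $q_n\to\infty$ and $q_n=o(n)$, then $e(P_{q_n,n})=\Phi(\delta)$.*

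**Theorem 3.2.** *In the setting of Definition 2.1, the following hold.*

(a) *We have*
$$\overline e\Bigl(\min_{q\in\mathbb N_+}P_{q,n}\Bigr)\le\frac32\delta^2\le3\Phi(\delta).$$

(b) *Suppose $\delta<1$, $k\in\mathbb N_+$ and $q_n=\lceil(v_k-v_{k+1})L\rceil$. Then, for every $\theta>0$,*
$$\underline e(P_{q_n,n})\ge v_k\log\frac{\cosh((k+2)\theta/2)}{\cosh(k\theta/2)}-\log\cosh\theta.\tag{2}$$

(c) *If $\mu(\eta<t)>0$ for every $t>0$, then there is $\kappa>0$ such that $\underline e(P_{\lceil\kappa L\rceil,n})>\Phi(\delta)$.*

See Section 8 for the proofs of Proposition 3.1 and Theorem 3.2.

*Remark 3.3.* The minimum in (a) is not corrected for multiplicity, so the bound covers every data-dependent choice of which $P_{q,n}$ to report. The assumption of (c) holds if there are continuous densities with $f_0(x)=f_1(x)>0$ at some $x$. Thus (c) and both strict inequalities in Theorem 2.5 apply to all five alternatives simulated in [6].

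## 4 An extremal example

**Theorem 4.1.** *Let $\mu_0$ and $\mu_1$ be uniform on $[0,1]$ and $[\delta,1+\delta]$, where $0<\delta<1$. Their OVL is $1-\delta$, and the following hold.*

(a) *We have $K=\delta\log2$, and $J\sim\frac{\delta^2}2\log\frac1\delta$ as $\delta\to0$.*

(b) *For every $C<3$ and all sufficiently small $\delta$, there is $\kappa>0$ such that $\underline e(P_{\lceil\kappa L\rceil,n})>C\Phi(\delta)$.*

*Proof.* Here $\eta=1$ on a set of $\mu$-measure $\delta$, and $\eta=0$ elsewhere. This gives the OVL and $K$, and shows that $v$ is the sequence
$$v_k^*=\delta+\frac{1-\delta}{k+1}.\tag{3}$$
We have $v_k^*-k(k+2)u_k(v^*)=\delta$. By Lemmas 7.2 and 7.3,
$$J\ge\frac{\delta^2}2\sum_{s=2}^\infty\frac1{s(1+\delta s)}\ge\frac{\delta^2}2\log\frac{1+2\delta}{2\delta}.$$
Together with (1), this proves (a).

For fixed $k$, take $\theta^2=6\delta/(k+2)$ in (2). Since $\log\cosh x=x^2/2-x^4/12+O(x^6)$, the right side of (2) is
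$$\frac{k\delta\theta^2}2-\frac{k(k+2)\theta^4}{24}+O(\delta^3)=\frac{3k}{k+2}\cdot\frac{\delta^2}2+O(\delta^3).$$
As $\Phi(\delta)\sim\delta^2/2$, choosing $k$ with $3k/(k+2)>C$ proves (b). ∎

In this example, $J/\Phi(\delta)\to\infty$ while $J/K\to0$. The loss is not caused by the use of ranks. The pooled sample starts with at least $(\delta+o(1))n$ consecutive $X$'s almost surely. The null probability of starting with $j$ consecutive $X$'s is at most $2^{-j}$. So this single rank statistic already has lower exponent at least $(\delta\log2)/2$.

## 5 Conclusion

For equal sample sizes and continuous distributions, $J$ is exactly the best exponent available from the OVL-$q$ statistics. The table lists the general bounds and the behavior of the uniform shift.

| Procedure | Bound on the exponent | Uniform shift, $\delta\to0$ |
|---|---|---|
| Best fixed $q$ | $\Phi(\delta)$ | $\sim\delta^2/2$ |
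| Smallest p-value over all $q$ | $3\delta^2/2$ | $\sim3\delta^2/2$ |
| Best use of all $q$ together | $J$ | $\sim(\delta^2/2)\log(1/\delta)$ |
| Information bound | $K$ | $\delta\log2$ |

One limitation is the assumption of equal sample sizes, without which the two samples receive different weights and our enumeration does not apply. Another is that Bahadur slopes concern fixed alternatives and vanishing p-values. We make no claim about the power of $T_n$ at a fixed level in moderate samples.

## 6 Proof for Theorem 2.4

**Definition 6.1.** A *word* is a finite sequence of letters $\pm1$. For a word $\gamma$ and $q,k\in\mathbb N$, put
$$G_q(\gamma)=\max_\sigma\sum_i\sigma_i\gamma_i,\qquad V_k(\gamma)=\max_{q\in\mathbb N}\{G_q(\gamma)-kq\},$$
where $\sigma$ ranges over words of the same length with at most $q$ sign changes. Put $G_q=-\infty$ for $q<0$.

Let $\Gamma_n$ be the set of words of length $L$ and sum zero, and let $\mathbb P_0$ be the uniform law on it. Sort the pooled sample and write $+1$ for each $X$ and $-1$ for each $Y$. This gives a word $\widehat\gamma_n\in\Gamma_n$ whose null law is $\mathbb P_0$. The identity $2\min\{x,y\}=x+y-|x-y|$ gives
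$$G_q(\widehat\gamma_n)=L(1-\rho_{q,n,n}),\qquad V_k(\widehat\gamma_n)=L\widehat v_k .$$

A *run* is a maximal block of equal letters. A *$j$-cycle* is a run of length $j$ with two neighboring runs, both of length at least $j$. It is the middle of a block $\lambda^j(-\lambda)^j\lambda^j$, where powers denote repetition. *Deleting* the cycle replaces this block by $\lambda^j$.

**Lemma 6.2.** *If $\gamma'$ is obtained from $\gamma$ by deleting a $j$-cycle, then*
$$G_q(\gamma)=\max\{G_q(\gamma'),\,G_{q-2}(\gamma')+2j\},\qquad V_k(\gamma)=V_k(\gamma')+2(j-k)_+.$$

*Proof.* An optimal $\sigma$ can be taken constant on each of any given disjoint blocks of equal letters. Indeed, if $\sigma$ agrees with such a block somewhere, making it agree throughout does not lower the sum or add sign changes.

Let $\sigma$ take the values $x_1,x_2,x_3$ on the three parts of $\lambda^j(-\lambda)^j\lambda^j$. They contribute $j\lambda(x_1-x_2+x_3)$. If they do not alternate, then $x_1-x_2+x_3\in\{x_1,x_3\}$. Using this value on $\lambda^j$ in $\gamma'$ preserves the sum and adds no changes. If they alternate, using $x_1$ saves two changes and loses at most $2j$. This proves "$\le$" in the first identity.

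Conversely, a value $x$ on $\lambda^j$ can be replaced by $(x,x,x)$ with no effect. With at most two extra changes we can gain $2j$, using $(\lambda,-\lambda,\lambda)$ if $x=\lambda$ and $(\lambda,\lambda,\lambda)$ otherwise. The second identity follows from the first. ∎

Call a word *$k$-reduced* if it has no $j$-cycle with $j\le k$. In a $(k-1)$-reduced word, the runs of length at least $k$ are consecutive. Otherwise, a shortest run between two of them would be a $j$-cycle with $j<k$. We call these runs the *core*.

Encode a nonempty core with run lengths $\ell_1,\ldots,\ell_p$ by groups of $\ell_1-k,\ldots,\ell_p-k$ dots, separated by bars. Then $k$-cycles correspond to pairs of adjacent bars, and deletion removes the pair. Removing or inserting such a pair keeps the word $(k-1)$-reduced, because whether a run of length $j<k$ is a cycle depends only on which of its neighbors have length at least $j$.

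Deleting $k$-cycles as long as possible therefore reduces modulo 2 the number of bars in each gap between dots, including the two end gaps. The result is a well-defined $k$-reduced word.

**Definition 6.3.** Put $\gamma^{(0)}=\gamma$. Obtain $\gamma^{(k)}$ from $\gamma^{(k-1)}$ by this reduction, and let $m_k$ be the number of deletions. The process ends in a word $\gamma^\circ$ without cycles. The *type* of $\gamma$ is $(\gamma^\circ,m_1,m_2,\ldots)$, and $[\gamma]$ is the set of words of that type.

Words of one type have the same length and sum. By Lemma 6.2, they also have the same $G_q$ for every $q$.

**Lemma 6.4.** *Let $\gamma$ have length $L$, and let $\gamma^\circ$ have run lengths $\ell_1,\ldots,\ell_R$. Then $R\le2\sqrt L$, and*
$$\#[\gamma]=\prod_{k\ge1}\binom{\nu_k+m_k}{m_k},\qquad \nu_k=\sum_{i=1}^R(\ell_i-k)_++2\sum_{j>k}(j-k)m_j .$$
*The number of types of words of length $L$ is $\exp(O(\sqrt L\log L))$.*

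*Proof.* Deleting a $j$-cycle with $j>k$ lowers the sum of $(\ell-k)_+$ over the run lengths $\ell$ by $2(j-k)$. Hence every possible $\gamma^{(k)}$ for this type has $\nu_k$ dots. The corresponding words $\gamma^{(k-1)}$ are obtained by distributing $m_k$ pairs of bars among $\nu_k+1$ gaps.

This requires a nonempty core when $m_k>0$. In that case $\gamma^\circ$ has a run of length at least $k$, because deletion never decreases the longest run length. Inserting cycles longer than $k$ preserves this property. The product formula follows.

If a run length $k$ occurred three times in $\gamma^\circ$, the middle occurrence would be interior to the core, and hence a $k$-cycle. Thus each length occurs at most twice, which gives $L\ge R^2/4$. Also, at most $\sqrt L$ of the $m_k$ are nonzero, since $2\sum km_k\le L$. A type is therefore specified by a sign and $O(\sqrt L)$ integers in $[0,L]$. ∎

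For $w\in\mathcal W$, write $w_\infty=\lim_kw_k$. The differences $w_k-w_{k+1}$ are nonincreasing and summable, and $2\sum_{j>k}u_j(w)=w_k-w_{k+1}$. Hence
$$k(w_k-w_{k+1})\to0,\qquad 2\sum_j\min\{j,k\}u_j(w)=1-w_k,\qquad 2\sum_jju_j(w)=1-w_\infty.\tag{4}$$

**Proposition 6.5.** *The function $I$ is convex on $\mathcal W$ and continuous under coordinatewise convergence. Uniformly in $\gamma\in\Gamma_n$,*
$$-\frac1L\log\mathbb P_0([\gamma])=I\bigl(V(\gamma)/L\bigr)+o(1).\tag{5}$$

*Proof.* Convexity follows from the concavity of $h$. Suppose $0\le x_k\le1$, $y_k\ge0$ and $2\sum ky_k\le1$. From $d(x_k,y_k;(k+1)^{-2})\ge0$ we obtain
$$0\le\sum_{k>M}h(x_k,y_k)\le\log\frac{M+2}{M+1}+\frac{\log(M+2)}{M+1}.\tag{6}$$
By (4), the series defining $I$ converges uniformly, so $I$ is continuous.

Lemma 6.4 and Stirling's formula give
$$\frac1L\log\#[\gamma]=\sum_kh(\nu_k/L,m_k/L)+O(L^{-1/2}\log L).$$
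By Lemma 6.2,
$$V_k(\gamma)=V_k(\gamma^\circ)+2\sum_{j>k}(j-k)m_j.\tag{7}$$
Both $V_k(\gamma^\circ)$ and $\sum_i(\ell_i-k)_+$ lie between $\sum_i\ell_i-kR$ and $\sum_i\ell_i$. Therefore
$$\frac{V_k(\gamma)}L-\frac{\nu_k}L=O(kL^{-1/2}),\qquad u_k\bigl(V(\gamma)/L\bigr)-\frac{m_k}L=O(kL^{-1/2}).$$
Use the uniform continuity of $h$ on $[0,1]^2$ for $k\le M$, and (6) for both tails. Since $2^L/(L+1)\le\#\Gamma_n\le2^L$, this proves (5). ∎

The next construction is the carrier of the box-ball system (see [8] for reference).

**Lemma 6.6.** *For $k\in\mathbb N$ and a word $\gamma$ of length $L$, put $C_0=k$ and $C_i=\min\{k,(C_{i-1}+\gamma_i)_+\}$. Let $B_i$ be the number of $j\in\{1,\ldots,i\}$ with $C_j=C_{j-1}$. Then $|V_k(\gamma)-B_L|\le k$.*

*Proof.* Let $A_i^\pm$ be the maximum of $\sum_{j=1}^i\sigma_j\gamma_j$ minus $k$ times the number of sign changes of $(\sigma_0,\ldots,\sigma_{i+1})$, subject to $\sigma_0=1$ and $\sigma_{i+1}=\pm1$. Then $A_0^+=0$, $A_0^-=-k$, and
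$$A_i^\pm=\max\{A_{i-1}^\pm\pm\gamma_i,\ A_{i-1}^\mp\mp\gamma_i-k\}.$$
By induction, $A_i^+=B_i+C_i-k$ and $A_i^-=B_i-C_i$. Thus $\max\{A_L^+,A_L^-\}$ lies in $[B_L-k,B_L]$. By definition it also lies in $[V_k(\gamma)-k,V_k(\gamma)]$. ∎

**Proposition 6.7.** *Almost surely, $\widehat v_k\to v_k$ for every $k\in\mathbb N$.*

*Proof.* First consider i.i.d. letters equal to $+1$ with probability $a\in(0,1)$, and put $b=1-a$. The chain $C_i$ has stationary probabilities proportional to $a^jb^{k-j}$, $0\le j\le k$. By Lemma 6.6 and the ergodic theorem, $V_k$ divided by the length converges in mean to
$$\frac{a^{k+1}+b^{k+1}}{\sum_{j=0}^ka^jb^{k-j}}=\varphi_k(|a-b|).\tag{8}$$
The same is immediate for $a\in\{0,1\}$.

Next, draw $L$ independent points from $\mu$. Give a point $x$ the letter $+1$ with probability $a(x)$, independently, and sort the points. If $a$ is a step function, the word is a concatenation of a fixed number of words with i.i.d. letters. Since $V_k$ is additive up to an error $k$ at each junction,
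$$\frac{\mathbb E V_k}L\to\int\varphi_k(|2a-1|)\,\mathrm d\mu.\tag{9}$$
Changing one letter changes $V_k$ by at most 2. By coupling, replacing $a$ with $a'$ changes $\mathbb EV_k/L$ by at most $2\|a-a'\|_{L^1(\mu)}$. Approximation by step functions thus extends (9) to every measurable $a:\mathbb R\to[0,1]$.

The choice $a=\frac12\,\mathrm d\mu_0/\mathrm d\mu$ gives the two-sample model with a binomial number of $X$'s. Inserting or removing a letter changes $V_k$ by at most 1. Hence fixing both sample sizes at $n$ changes $\mathbb EV_k$ by $O(\sqrt L)$, and $\mathbb E\widehat v_k\to v_k$.

Finally, changing one observation changes $V_k(\widehat\gamma_n)$ by at most 2. The bounded differences inequality [12] gives
$$\Pr(|\widehat v_k-\mathbb E\widehat v_k|>t)\le2e^{-Lt^2/2}.$$
The Borel–Cantelli lemma completes the proof. ∎

*Proof of Theorem 2.4.* By Propositions 6.5 and 6.7, $T_n\to J$ almost surely. An OVL p-value is constant on each type. Applying its validity with $\alpha$ equal to its observed value gives
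$$P_n\ge\mathbb P_0([\widehat\gamma_n])=\exp\bigl(-L(J+o(1))\bigr).\tag{10}$$
Conversely, $P_n^*$ is the total probability of the types with $I(V/L)\ge T_n$. There are $e^{o(L)}$ of them by Lemma 6.4. By (5), each has probability at most $\exp(-L(T_n-o(1)))$, uniformly. Hence $\underline e(P_n^*)\ge J$. ∎

## 7 Proof for Theorem 2.5

For $t\in[0,1]$, put
$$a=\frac{1+t}2,\qquad b=\frac{1-t}2,\qquad Q_k=\sum_{j=0}^ka^jb^{k-j},\qquad z_k(t)=\frac{(ab)^k}{Q_k^2}.$$
The $Q_k$ are the Fibonacci-type polynomials of [6, Definition 3.8], evaluated at $ab$. They satisfy $Q_k^2-Q_{k-1}Q_{k+1}=(ab)^k$.

**Lemma 7.1.** *The sequence $\varphi=(\varphi_k(t))_k$ belongs to $\mathcal W$ and tends to $t$. For $k\ge1$, with $u_k=u_k(\varphi)$, we have*

(a) $u_k=z_k(t)(\varphi_k+u_k)$,

(b) $\dfrac1{k+1}\le\varphi_k=t+\dfrac{2b^{k+1}}{Q_k}\le t+\dfrac{1-t}{k+1}$,

(c) $0\le\varphi_k-k(k+2)u_k\le t$.

*Proof.* The cases $t=0,1$ are immediate, so let $t=\tanh\theta$ with $\theta>0$. Direct calculation gives
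$$z_k(t)=\frac{\sinh^2\theta}{\sinh^2((k+1)\theta)},\qquad \frac{u_k}{\varphi_k}=\frac{\sinh^2\theta}{\sinh(k\theta)\sinh((k+2)\theta)}=\frac{z_k(t)}{1-z_k(t)}.$$
This proves (a) and the convexity of $\varphi$. Clearly $\varphi_0=1$ and $\varphi_k$ decreases to $t$.

The lower bound in (b) follows from $\tanh((k+1)\theta)\le(k+1)\tanh\theta$. The rest of (b) follows from (8), $tQ_k=a^{k+1}-b^{k+1}$ and $Q_k\ge(k+1)b^k$.

For (c), use $j\le\sinh(j\theta)/\sinh\theta\le j\cosh((j-1)\theta)$ to obtain
$$1\ge\frac{k(k+2)u_k}{\varphi_k}\ge\frac1{\cosh((k-1)\theta)\cosh((k+1)\theta)}\ge\frac{e^{-(k+1)\theta}}{\cosh((k+1)\theta)}=1-\frac t{\varphi_k}.\qquad∎$$

**Lemma 7.2.** *For $w\in\mathcal W$, with $u_k=u_k(w)$,*
$$I(w)=\sum_{k\ge1}d\bigl(w_k,u_k;(k+1)^{-2}\bigr).\tag{11}$$
*If $w_\infty<1$, then also*
$$I(w)=\Phi(w_\infty)+\sum_{k\ge1}d\bigl(w_k,u_k;z_k(w_\infty)\bigr).\tag{12}$$

*Proof.* Fix $t\in[0,1)$ and put $\Lambda_k=\log Q_k$. Then $\Lambda_0=\Lambda_1=0$, and
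$$\log(1-z_k)=\Lambda_{k-1}-2\Lambda_k+\Lambda_{k+1},\qquad \log z_k=k\log(ab)-2\Lambda_k.$$
Summation by parts gives
$$\sum_{k=1}^M\bigl(-w_k\log(1-z_k)-u_k\log z_k\bigr)=\Lambda_Mw_{M+1}-\Lambda_{M+1}w_M-\log(ab)\sum_{k=1}^Mku_k .$$
We have $\Lambda_M=O(M)$ and $\Lambda_{M+1}-\Lambda_M\to\log a$. By (4), the right side tends to
$$-\frac{1+w_\infty}2\log a-\frac{1-w_\infty}2\log b.$$
Taking $t=0$ gives (11), and taking $t=w_\infty$ gives (12). ∎

**Lemma 7.3.** *Let $s\ge2$, $x>0$, $y\ge0$ and $\varepsilon=x-(s^2-1)y\ge0$. Then*
$$\frac{\varepsilon^2}{2s^2x}\le d(x,y;s^{-2})\le\frac{\varepsilon^2}{s^2-1}\int_0^1\frac{\tau\,\mathrm d\tau}{(s^2-1)y+\tau\varepsilon}\le\frac{\varepsilon^2(1+\varepsilon/x)}{2(s^2-1)x}.$$

*Proof.* Put $N=s^2-1$. As a function of $y$, the quantity $d(x,y;s^{-2})$ and its derivative vanish at $x/N$. Its second derivative is $x/(y(x+y))$. Taylor's formula gives
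$$d(x,y;s^{-2})=\frac{\varepsilon^2}N\int_0^1\frac\tau{Ny+\tau\varepsilon}\cdot\frac x{x+y+\tau\varepsilon/N}\,\mathrm d\tau .$$
The last fraction lies in $[N/s^2,1]$, and $Ny+\tau\varepsilon\le x$. This proves the first two inequalities. Since $Ny+\tau\varepsilon=x-(1-\tau)\varepsilon\ge\tau x$, we also have
$$\frac\tau{Ny+\tau\varepsilon}\le\frac\tau x+\frac{(1-\tau)\varepsilon}{x^2}.$$
Integration gives the third inequality. ∎

*Proof of Theorem 2.5.* Lemma 7.1(a) and (12) give $I(\varphi(t))=\Phi(t)$ for $t<1$, and this is immediate for $t=1$. This settles the case of constant $\eta$. Suppose now that $\eta$ is not constant, so that $\delta<1$.

Since $v_\infty=\delta$, (12) gives $J\ge\Phi(\delta)$. If equality held, both $v$ and $\varphi(\delta)$ would solve
$$w_{k-1}-2w_k+w_{k+1}=\frac{2z_k(\delta)}{1-z_k(\delta)}\,w_k\qquad(k\ge1).$$
Their difference would be a bounded solution vanishing at $0$. A solution with $w_0=0$ and $w_1>0$ satisfies $w_k\ge kw_1$ by induction, so this difference must vanish at $1$. Since $\varphi_1(t)=(1+t^2)/2$, we would get $\int\eta^2\,\mathrm d\mu=\delta^2$, a contradiction.

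By concavity, for every $k\ge1$,
$$h(v_k,u_k(v))\ge\int h\bigl(\varphi_k(\eta),u_k(\varphi(\eta))\bigr)\,\mathrm d\mu .$$
Summing gives $J\le K$. For $k=1$, the difference between the two sides is
$$\int d\bigl(\varphi_1(\eta),u_1(\varphi(\eta));z\bigr)\,\mathrm d\mu,\qquad z=\frac{u_1(v)}{v_1+u_1(v)}\in(0,1).$$
By Lemma 7.1(a), it vanishes only if $z_1(\eta)=(1-\eta^2)/4$ equals $z$ almost everywhere. Hence $J<K$.

It remains to prove (1), for arbitrary $\eta$. Apply Lemma 7.3 to the terms of (11), with $s=k+1$, $x=v_k$ and $y=u_k(v)$. Lemma 7.1 gives $x\ge1/s$ and $0\le\varepsilon\le\min\{\delta,x\}$. With $M=\lfloor1/\delta\rfloor$, we obtain
$$J\le\frac{\delta^2}2\sum_{s=2}^M\frac{s+\delta s^2}{s^2-1}+\delta\sum_{s>M}\frac1{s^2-1}.$$
For $s\ge2$,
$$\frac s{s^2-1}\le\frac1{s-1/2}\le\log\frac s{s-1}.\tag{13}$$
So the first sum is at most $\log M+4/3$. The second equals $\frac12\bigl(\frac1M+\frac1{M+1}\bigr)\le3\delta/2$. This proves (1). ∎

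## 8 Proofs for Proposition 3.1 and Theorem 3.2

We work on the almost sure event on which Proposition 6.7 and the Glivenko–Cantelli theorem for both samples hold.

*Proof of Proposition 3.1.* Let $1\le q_n=o(n)$. The number $G_{q_n}(\widehat\gamma_n)$ is even; write it as $2j$. There are $e^{o(L)}$ words $\sigma$ with at most $q_n$ sign changes. For each, the Chernoff bound shows that at most $2^Le^{-L\Phi(j/n)}$ words $\gamma$ satisfy $\sum\sigma_i\gamma_i\ge2j$.

Conversely, by the reflection principle, $\binom{2n}{n+j}$ words in $\Gamma_n$ have a partial sum equal to $j$. These words satisfy $G_{q_n}\ge G_1\ge2j$. Hence
$$-\frac1L\log P_{q_n,n}=\Phi\bigl(G_{q_n}(\widehat\gamma_n)/L\bigr)+o(1).\tag{14}$$

For fixed $q$, the Glivenko–Cantelli theorem gives $G_q(\widehat\gamma_n)/L\to1-\rho_q$. Approximating the set $\{\mathrm d\mu_0/\mathrm d\mu>1\}$ by finite unions of intervals shows that $1-\rho_q\uparrow\delta$. Finally, $G_q\le V_k+kq$ gives
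$$\limsup_{n\to\infty}G_{q_n}(\widehat\gamma_n)/L\le\inf_kv_k=\delta.\tag{15}$$
These facts and the monotonicity of $G_q$ in $q$ prove the claims. ∎

**Lemma 8.1.** *If $\gamma$ has length $L$ and $q\ge2\sqrt L$, then*
$$G_q(\gamma)\ge\min_{k\in\mathbb N}\bigl\{V_k(\gamma)+k(q-2\sqrt L)\bigr\}.$$

*Proof.* In the notation of Lemma 6.4, put $p=\lfloor(q-R+1)/2\rfloor$. Let $k$ be the $(p+1)$th largest length of a deleted cycle, counted with multiplicity, or $0$ if there is none. The $p$ largest lengths, padded with zeros if necessary, sum to $pk+\sum_{j>k}(j-k)m_j$. Since $G_{R-1}(\gamma^\circ)=\sum_i\ell_i$, Lemma 6.2 and (7) give
$$G_q(\gamma)\ge\sum_i\ell_i+2pk+2\sum_{j>k}(j-k)m_j\ge V_k(\gamma)+k(q-R).$$
Now use $R\le2\sqrt L$. ∎

If $q/L\to\kappa>0$, the terms with $k>2/\kappa$ in this minimum eventually exceed $L=V_0(\gamma)$. Thus only boundedly many terms matter.

*Proof of Theorem 3.2(b) and (c).* Put $\kappa=v_k-v_{k+1}$, which is positive because $\delta<1$. By Lemma 8.1 and the convexity of $v$,
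$$\liminf_{n\to\infty} G_{q_n}(\widehat\gamma_n)/L\ge\min_j(v_j+j\kappa)=v_k+k\kappa.$$
Since $V_k\ge G_{q_n}-kq_n$, it follows that $P_{q_n,n}\le\mathbb P_0\bigl(V_k\ge L(v_k-o(1))\bigr)$.

Let $\beta>0$ be the logarithm multiplying $v_k$ in (2). For i.i.d. fair letters, the process
$$e^{\beta B_i}\cosh\bigl(\theta(C_i-k/2)\bigr)(\cosh\theta)^{-i}$$
is a martingale, in the notation of Lemma 6.6. Indeed, when a step is blocked, the factor $e^\beta$ supplies exactly the value that the hyperbolic cosine would take one step beyond the boundary. Hence
$$\mathbb Ee^{\beta B_L}\le\cosh(k\theta/2)(\cosh\theta)^L.$$
Conditioning on $\Gamma_n$ multiplies probabilities by at most $L+1$. Markov's inequality and Lemma 6.6 now give (2).

Under the assumption of (c) we have $0<\delta<1$. Take $\theta=\operatorname{artanh}\delta$, so that $\Phi(\delta)=\theta\delta-\log\cosh\theta$. Since $\beta\ge\theta-e^{-k\theta}$, the right side of (2) is at least
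$$\Phi(\delta)+\theta(v_k-\delta)-e^{-k\theta}.$$
On the set $\{\eta<\tanh(\theta/4)\}$, which has positive measure, the ratio $b/a$ for $t=\eta$ exceeds $e^{-\theta/2}$. Lemma 7.1(b) and $Q_k\le(k+1)a^k$ therefore give
$$v_k-\delta\ge\frac{Ce^{-k\theta/2}}{k+1},$$
with $C>0$ independent of $k$. Taking $k$ large proves (c). ∎

For (a), we exhibit a sufficiently probable type within the event that defines each p-value. Recall $v^*$ from (3). By Lemma 7.1(b), $v_k\le v_k^*$ for all $k$.

**Lemma 8.2.** *Let $0<\delta\le7/15$ and $k\in\mathbb N$. There is $w\in\mathcal W$ with*
$$w_k=v_k^*,\qquad w_{k+1}=v_{k+1}^*,\qquad I(w)\le\tfrac32\delta^2.$$

*Proof.* A solution for $k=1$ also works for $k=0$, so assume $k\ge1$. Write
$$W(s)=w_{s-1},\qquad U(s)=u_{s-1}(w),\qquad W^*(s)=\delta+\frac{1-\delta}s.$$
By (11), $I(w)=\sum_{s\ge2}D(s)$, where $D(s)=d(W(s),U(s);s^{-2})$.

*The initial part.* Let $c\ge2$ be an integer with $\delta(c-1)\le1$. Put $\alpha=2\delta/(c+2)$ and
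$$W(s)=\frac{1-\alpha}s+\alpha s-\frac{\alpha(s^2-1)}{2(c+1)}\qquad(1\le s\le c+1).$$
Substitution shows that $W=W^*$ at $s=1,c,c+1$. For $2\le s\le c$, put $y=\alpha s^2/2$. Then $y\le\delta c^2/(c+2)\le\delta(c-1)\le1$, and
$$W(s)-(s^2-1)U(s)=\alpha s,$$
$$s(s^2-1)U(s)=1-\alpha-\frac{\alpha s(s^2-1)}{2(c+1)}\ge1-\frac\alpha2\bigl(2+s(s-1)\bigr)\ge1-y.$$
Thus $U(s)\ge0$, and Lemma 7.3 gives
$$D(s)\le\frac{\alpha^2s^3}{s^2-1}\int_0^1\frac{\tau\,\mathrm d\tau}{1-y+2\tau y}.$$
The integral is convex in $y\in[0,1]$ and equals $1/2$ at both endpoints. Hence $D(s)\le\alpha^2(s+1)/2$, and
$$\sum_{s=2}^cD(s)\le\delta^2\Bigl(1-\frac{c+8}{(c+2)^2}\Bigr).\tag{16}$$

We now continue $W$ in two cases. Each continuation is positive, convex and bounded, so the resulting sequence belongs to $\mathcal W$.

(I) *Suppose $\delta k\le1$.* Take $c=k+1$. For $s\ge c$, put $W(s)=\zeta/(s+\omega)$, where $\zeta>0$ and $\omega>-c$ are determined by the values at $c$ and $c+1$. Define
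$$S(s)=d\bigl(W(s+1),\,W(s)-W(s+1);\,(s+1)^{-1}\bigr).$$
Then $D(s)=S(s-1)-S(s)$ for $s>c$. The terms linear in $W$ agree on expansion. For the terms involving $h$, use the identities, with $x=s+\omega>1$,
$$h\Bigl(\frac1x,\frac1{x(x-1)}\Bigr)=\frac{\log x}{x-1}-\frac{\log(x-1)}x,\qquad h\Bigl(\frac1x,\frac1{x(x^2-1)}\Bigr)=\frac{2x\log x}{x^2-1}-\frac{\log(x^2-1)}x.$$
Since $S(s)\to0$,
$$\sum_{s>c}D(s)=S(c)=d\Bigl(\frac{1+c\delta}{c+1},\frac{1-\delta}{c(c+1)};\frac1{c+1}\Bigr).$$
As a function of $\delta$, the last expression and its derivative vanish at $0$. Its second derivative is
$$\frac1{(1-\delta)(1+c\delta)(1+(c-1)\delta)},$$
which is at most 1 on $[0,1/2]$. Hence $S(c)\le\delta^2/2$, and (16) proves the claim.

(II) *Suppose $\delta k>1$.* Take $c=\lfloor1/\delta\rfloor+1$, so that $3\le c\le k$. Put $W(s)=W^*(s)$ for $s\ge c$. For $s>c$, Lemma 7.3 and (13) give
$$D(s)\le\frac{\delta^2s}{s^2-1}\int_0^1\frac{\tau\,\mathrm d\tau}{1-\delta+\tau\delta s}\le\frac{\delta^2}{1-\delta}\int_{s-1}^s\int_0^1\frac{\tau\,\mathrm d\tau\,\mathrm dx}{x(1+\tau\delta x)}.$$
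Since $c>1/\delta$,
$$\sum_{s>c}D(s)\le\frac{\delta^2}{1-\delta}\int_0^1\tau\log\Bigl(1+\frac1\tau\Bigr)\mathrm d\tau=\frac{\delta^2}{2(1-\delta)}.$$
By (16), it remains to check that
$$\frac\delta{2(1-\delta)}\le\frac{c+8}{(c+2)^2}.$$
For $c=3$, the left side is at most $7/16<11/25$. For $c\ge4$, it is at most $1/(2(c-2))$, and $2(c-2)(c+8)\ge(c+2)^2$. ∎

*Proof of Theorem 3.2(a).* The bound (10) holds simultaneously for all $P_{q,n}$. If $\delta>7/15$, the upper exponent of their minimum is therefore at most
$$J\le K\le\delta\log2<\tfrac32\delta^2.$$

Suppose $\delta\le7/15$. Choose $q_n\le L$ minimizing $P_{q,n}$; this is possible because $P_{q,n}=1$ for $q\ge L-1$. It suffices to prove the bound along every subsequence on which $q_n/L$ converges, say to $\kappa$. If $\kappa=0$, then (14) and (15) give the bound $\Phi(\delta)\le3\delta^2/2$.

Let $\kappa>0$. Let $i\in\mathbb N$ minimize $v_i^*+i\kappa$, and call the minimum $g$. Then $g\le1$, and $G_q\le V_i+iq$ gives
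$$\limsup G_{q_n}(\widehat\gamma_n)/L\le g.\tag{17}$$
We claim that there is $w\in\mathcal W$ with
$$I(w)\le\tfrac32\delta^2,\qquad w_j+j\kappa\ge g\quad(j\in\mathbb N).$$
Let $w^{(k)}$ be the sequence in Lemma 8.2. By convexity, it lies above the line through $(k,v_k^*)$ and $(k+1,v_{k+1}^*)$. If $i=0$, then $\kappa\ge v_0^*-v_1^*$, and $w=w^{(0)}$ works. If $i\ge1$, the line $j\mapsto g-j\kappa$ is a convex combination of the lines for $k=i-1$ and $k=i$. The same combination of $w^{(i-1)}$ and $w^{(i)}$ works, since $I$ is convex.

Fix $0<\xi<1$ and put $w_j'=(1-\xi)w_j+\xi$. Then $w'\in\mathcal W$, and
$$I(w')\le\tfrac32\delta^2+\xi\log2,\qquad w_j'+j\kappa\ge g+\xi\kappa\quad(j\ge1).\tag{18}$$

We realize $w'$ by words. Put $m_j'=\lfloor Lu_j(w')\rfloor$ for $1\le j\le\sqrt n$, and $r=n-\sum_jjm_j'$. By (4), $r\ge\xi n$, which exceeds $\sqrt n$ for large $n$. Let $\gamma_n'\in\Gamma_n$ consist of $(+1)^r$, then $m_j'$ copies of $(-1)^j(+1)^j$ for each $j$, and finally $(-1)^r$. Deleting these copies from the left, Lemma 6.2 gives, for each fixed $k$,
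$$V_k(\gamma_n')=L-2\sum_j\min\{j,k\}m_j'+O(k).$$
By (4) and dominated convergence, $V_k(\gamma_n')/L\to w_k'$.

Apply Lemma 8.1 to $\gamma_n'$ and $q_n$. The term with $k=0$ is $L\ge G_{q_n}(\widehat\gamma_n)$. By (17) and (18), all the other terms are also at least $G_{q_n}(\widehat\gamma_n)$ for large $n$. Thus every word in $[\gamma_n']$ is counted in $P_{q_n,n}$, and Proposition 6.5 gives
$$P_{q_n,n}\ge\mathbb P_0([\gamma_n'])=\exp\bigl(-L(I(w')+o(1))\bigr).$$
Letting $\xi\to0$ in (18) completes the proof. ∎

## References

[1] Abrahamson, I. G., Exact Bahadur efficiencies for the Kolmogorov-Smirnov and Kuiper one- and two-sample statistics, Ann. Math. Stat. **38** (1967), 1475–1490.

[2] Bahadur, R. R., Some Limit Theorems in Statistics, SIAM (1971).

[3] Ferrari, P. A. and D. Gabrielli, BBS invariant measures with independent soliton components, Electron. J. Probab. **25** (2020).

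[4] Hájek, J., Asymptotic sufficiency of the vector of ranks in the Bahadur sense, Ann. Stat. **2** (1974), 75–83.

[5] Hoeffding, W., Asymptotically optimal tests for multinomial distributions, Ann. Math. Stat. **36** (1965), 369–401.

[6] Komaba, A., H. Johno and K. Nakamoto, A novel statistical approach for two-sample testing based on the overlap coefficient, arXiv:2206.03166.

[7] Komaba, A., H. Johno and K. Nakamoto, Extension of the one-sample Kolmogorov-Smirnov test, arXiv:2408.10612.

[8] Kuniba, A. and H. Lyu, Large deviations and one-sided scaling limit of randomized multicolor box-ball system, arXiv:1808.08074.

[9] Kuniba, A., H. Lyu and M. Okado, Randomized box-ball systems, limit shape of rigged configurations and thermodynamic Bethe ansatz, arXiv:1808.02626.

[10] Levine, L., H. Lyu and J. Pike, Double jump phase transition in a soliton cellular automaton, arXiv:1706.05621.

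[11] Łochowski, R. M. and P. Miłoś, On truncated variation, upward truncated variation and downward truncated variation for diffusions, Stochastic Process. Appl. **123** (2013), 446–474.

[12] McDiarmid, C., On the method of bounded differences, Surveys in Combinatorics, Cambridge University Press (1989), 148–188.

[13] Ramdas, A., Log-optimal two-sample testing by betting, arXiv:2611.19062.

[14] Rychlik, I., A new definition of the rainflow cycle counting method, Int. J. Fatigue **9** (1987), 119–121.
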